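\documentclass[a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\begin{frontmatter}

\title{The price of Rosenblatt's first theorem in the travel maze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The travel maze problem asks for the product of $L$ permutation matrices of order $n$. Kirdin, Sidorov and Zolotykh solved it by a shallow network with $(n!)^L$ hidden neurons and by a deep network with $2(L-1)n^3$ connections, and asked how far these solutions are from the optimum. We construct a shallow network with $2n^{\lceil L/2\rceil+1}$ hidden neurons and output weights $\pm1$, and show that the exponent $L/2$ cannot be lowered without exponentially large output weights. More precisely, with arbitrary real input weights, the least total output weight is $(n-1)^{L/2+1}$ up to a factor $O(L\log n)$. The lower bound also holds for approximate solutions. For networks with disjunctive outputs, as in the original solution, the least number of hidden neurons is exactly $n^{L+1}$ when $n\geq3$. For small integer input weights and arbitrary output weights it is $(n-1)^L$ up to polynomial factors. A deep network needs only $\Theta(Ln^2)$ connections, and this order is optimal.
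\end{abstract}

\end{frontmatter}

\section{Introduction}

An elementary perceptron consists of a retina, one hidden layer of threshold $A$-elements, and an output $R$-element. By Rosenblatt's first theorem \cite{Rosenblatt}, it can realise every classification of binary images. The proof spends one $A$-element on each image and says nothing about how many are needed. Minsky and Papert \cite{Minsky} obtained impossibility results by restricting the receptive fields. Without this restriction every problem is solvable, and the question becomes one of cost.

Kirdin, Sidorov and Zolotykh \cite{KSZ} studied the cost for a travel maze with $n$ paths and $L$ stages. Their shallow network has $(n!)^L$ hidden neurons, while their deep network has polynomial size. Both results are upper bounds, and their sharpness was left open.

Three things can be said from other work. First, listing paths instead of mazes gives the standard disjunctive normal form with $n^{L+1}$ terms; see \cite{HeRossman} for the formula complexity of permutation products. Second, the inner product modulo 2 requires exponentially large shallow networks if either the output weights \cite{Hajnal,GHR,Nisan} or the input weights \cite{Forster} are small. It can be encoded in a maze with four paths, which gives lower bounds $2^{\Omega(L)}$. Third, for linear outputs and unrestricted weights, exponential bounds for the inner product were recently derived \cite{Tomar} under the assumption of a theorem from the preprint \cite{OpenAI}.

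In this note we determine the base of the exponential growth, for every $n$, under three natural ways of measuring a shallow network. The \emph{width} of a network is the number of its hidden neurons. Its \emph{output weight} is the sum, over the hidden neurons, of the Euclidean norms of their outgoing weights. Unless stated otherwise, the output neurons are linear adders, as in \cite{KSZ}. Throughout,
$$d=n-1,\qquad \Lambda=3+2L\ln d .$$

\begin{theorem}\label{Main}
Let $n\geq3$ and $L\geq2$.
\begin{enumerate}
\item[(a)] The travel maze problem has a shallow solution of width $2n^{\lceil L/2\rceil+1}$ in which each hidden neuron has one outgoing connection, of weight $\pm1$.
\item[(b)] The least output weight of a shallow solution, with any width and any real input weights, lies between $d^{L/2+1}/\Lambda$ and $2\pi L\,d^{L/2+1}$.
\item[(c)] If each output is a disjunction of hidden neurons, the least width is exactly $n^{L+1}$.
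\item[(d)] If the input weights are integers of modulus at most $w$, where $w\geq L+2$, and the output weights are arbitrary, the least width lies between $d^{L-1}/(2nLw+1)$ and $(L+1)d^{L+1}$.
\end{enumerate}
\end{theorem}

Thus the best network of the type used in \cite{KSZ} lists all paths, and inhibitory connections reduce the width to about the square root of their number. The constructions are given in Sec.~\ref{Sec:Shallow} and the lower bounds in Sec.~\ref{Sec:Lower}. Sections~\ref{Sec:Deep} and~\ref{Sec:Bounded} improve the deep and the $r$-bounded solutions. All results are unconditional except Theorem~\ref{Conditional}, which treats the width when neither layer is restricted and is not used elsewhere.

\section{Formal problem statement}\label{Sec:Formal}

Let $n,L\geq2$. A \emph{maze} is a tuple $(\pi_1,\ldots,\pi_L)$ of permutations of $\{1,\ldots,n\}$. The network receives the $Ln^2$ entries of the matrices $X_i=(x^{(i)}_{u,v})$, where $x^{(i)}_{u,v}=1$ if $\pi_i(u)=v$ and $x^{(i)}_{u,v}=0$ otherwise. It has to return
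$$Z=(z_{s,t})=X_1X_2\cdots X_L .$$
The \emph{path} from $s$ is the sequence $v_0=s$, $v_i=\pi_i(v_{i-1})$. We have $z_{s,t}=1$ exactly when it ends at $v_L=t$.

Put $h(\tau)=1$ for $\tau\geq0$ and $h(\tau)=0$ for $\tau<0$. A shallow network of width $m$ has hidden neurons $y_j=h(\ell_j)$, where $\ell_1,\ldots,\ell_m$ are real affine functions of the inputs. The coefficients of the inputs in $\ell_j$ are the \emph{input weights}. The output of the network is
\begin{equation}\label{Net}
F=C_0+\sum_{j=1}^m y_jC_j ,
\end{equation}
where the $C_j$ are real $n\times n$ matrices. The network is a \emph{solution} if $F=Z$ on all mazes. We write $\langle A,B\rangle=\tr A^{T}B$ and $\|A\|^2=\langle A,A\rangle$, so that the output weight is
$$W=\sum_{j=1}^m\|C_j\| .$$

Let $K_j$ be the number of values that $\ell_j$ takes on mazes. Exactly $nL$ inputs equal 1. Hence integer input weights of modulus at most $w$ give
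\begin{equation}\label{Values}
K_j\leq 2nLw+1 .
\end{equation}

In a \emph{disjunctive} solution, each $z_{s,t}$ is the disjunction of the hidden neurons connected to it. Every solution (\ref{Net}) with $C_0=0$ and entrywise nonnegative $C_j$ is disjunctive. This includes the network of \cite{KSZ}.

The symbol $\E$ denotes the average over all $(n!)^L$ mazes. We write $e_v$ for the coordinate vectors, $J$ for the $n\times n$ matrix of ones, and $Q=I-J/n$. The matrix $Q$ is the orthogonal projection onto the vectors with zero sum, and it commutes with every permutation matrix.

\section{Shallow neural network solutions}\label{Sec:Shallow}

\subsection{A solution of small width}

A hidden neuron need not know a whole path. Two consecutive stages $\pi,\pi'$ lead from $v$ to $v'$ exactly when $\pi(v)=\pi'^{-1}(v')$. The left side is a linear function of a row of one matrix, and the right side is a linear function of a column of the next. Several linear equations can then be merged into one by positional notation, a standard device for exact threshold gates \cite{HansenPodolskii}.

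Fix an integer $k$ with $0\leq k\leq L/2$. A \emph{skeleton} is a tuple of nodes
$$v=(v_0,v_2,\ldots,v_{2k},\ v_{2k+1},v_{2k+2},\ldots,v_L),$$
in which the levels $1,3,\ldots,2k-1$ are omitted. There are $n^{L+1-k}$ skeletons. For each of them put
\begin{equation}\label{Skeleton}
\ell_v=\sum_{i=1}^{k}n^{i-1}\sum_{u=1}^n u\left(x^{(2i-1)}_{v_{2i-2},u}-x^{(2i)}_{u,v_{2i}}\right)
+n^k\sum_{i=2k+1}^{L}\left(x^{(i)}_{v_{i-1},v_i}-1\right).
\end{equation}
The inner sum over $u$ equals $\Delta_i=\pi_{2i-1}(v_{2i-2})-\pi_{2i}^{-1}(v_{2i})$, and $|\Delta_i|<n$.

Suppose that $\ell_v=0$. Reduction modulo $n,n^2,\ldots,n^k$ gives in turn $\Delta_1=0,\ldots,\Delta_k=0$. The last sum in (\ref{Skeleton}) is then zero. Its terms are nonpositive, so each of them is zero. Therefore $\ell_v=0$ if and only if the path from $v_0$ visits all the nodes of $v$ at the prescribed levels. Each path has exactly one skeleton and $\ell_v$ is an integer, so
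\begin{equation}\label{Answer}
z_{s,t}=\sum_{v:\ v_0=s,\ v_L=t}\bigl(h(\ell_v)-h(\ell_v-1)\bigr).
\end{equation}
The function $\ell_v$ involves at most $Ln$ inputs, and $-(L+1)n^k<\ell_v<n^k$. For $k=0$ we have $\ell_v\leq0$, and the neurons $h(\ell_v-1)$ can be removed. We have proved the following.

\begin{theorem}\label{Upper}
For every integer $0\leq k\leq L/2$ there is a shallow solution of width $2n^{L+1-k}$ with all $K_j\leq(L+2)n^k$, in which each hidden neuron has one outgoing connection, of weight $\pm1$. For $k=\lfloor L/2\rfloor$ it has
$$2n^{\lceil L/2\rceil+1}$$
hidden neurons and at most $2(Ln+1)n^{\lceil L/2\rceil+1}$ connections. There is also a disjunctive solution of width $n^{L+1}$.
\end{theorem}

\begin{example}
For $n=3$, $L=2$ and $k=1$, a skeleton is a pair $(s,t)$, and
$$\ell_{s,t}=x^{(1)}_{s,1}+2x^{(1)}_{s,2}+3x^{(1)}_{s,3}-x^{(2)}_{1,t}-2x^{(2)}_{2,t}-3x^{(2)}_{3,t}.$$
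The formula $z_{s,t}=h(\ell_{s,t})-h(\ell_{s,t}-1)$ uses 18 hidden neurons instead of the 36 in \cite{KSZ}.
\end{example}

\begin{example}
For $n=L=10$, the network of \cite{KSZ} has about $4\cdot10^{65}$ hidden neurons. Listing the paths takes $10^{11}$, and (\ref{Answer}) takes $2\cdot10^6$.
\end{example}

\subsection{A solution of small output weight}

If we count output weight instead of neurons, the base $\sqrt n$ can be lowered to $\sqrt{n-1}$. Let $\omega=\exp(2\pi\sqrt{-1}/n)$. Then
$$Q_{u,u'}=\frac1n\sum_{\mu=1}^{d}\omega^{\mu(u-u')},\qquad
Z-J/n=ZQ=(X_1QX_2)(X_3QX_4)\cdots ,$$
where the last factor is $X_LQ$ if $L$ is odd. For $L=2k$ this gives
\begin{equation}\label{Fourier}
Z-J/n=n^{-k}\sum_{v_0,v_2,\ldots,v_{2k}}\ \sum_{\mu_1,\ldots,\mu_k=1}^{d}
\omega^{\mu_1\Delta_1+\ldots+\mu_k\Delta_k}\,e_{v_0}e_{v_{2k}}^T .
\end{equation}
The norms of the matrix coefficients add up to $n^{-k}n^{k+1}d^k=nd^k$. For $L=2k+1$, replace $e_{v_{2k}}^T$ in (\ref{Fourier}) by
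$$e_{v_{2k}}^TX_LQ=\frac1n\sum_{\mu=1}^d\omega^{\mu\pi_L(v_{2k})}\left(\omega^{-\mu},\omega^{-2\mu},\ldots,\omega^{-n\mu}\right).$$
This multiplies the sum of the (complex Euclidean) norms by $d/\sqrt n\leq\sqrt d$. In both cases the sum is at most $nd^{L/2}$.

The part of each exponent that depends on the maze is a sum of $L$ terms. Each term is determined by the position of the 1 in a fixed row or column of one input matrix. Replace each term by its residue modulo $n$. The exponent becomes a linear function $\ell$ of the inputs with values in $\{0,\ldots,Ld\}$, and
$$\omega^{\ell}=1+\sum_{\tau=1}^{Ld}(\omega^\tau-\omega^{\tau-1})\,h(\ell-\tau),\qquad
\sum_{\tau=1}^{Ld}|\omega^\tau-\omega^{\tau-1}|\leq\frac{2\pi Ld}{n}.$$
Substitute this expression, collect the constants in $C_0$, and take real parts. The last step does not increase any norm.

\begin{theorem}\label{UpperWeight}
There is a shallow solution with $W\leq2\pi L\,d^{L/2+1}$.
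\end{theorem}

\subsection{A solution with small input weights}

The input weights in (\ref{Skeleton}) are as large as $n^k$. We now keep them small. The matrix $\sum_{v<n}(e_v-e_n)e_v^T$ fixes every vector with zero sum. Insert it between the factors of $e_s^TX_1\cdots X_L(e_t-e_n)$. For $v_0=s<n$ and $v_L=t<n$ we obtain
\begin{equation}\label{Differences}
z_{s,t}-z_{s,n}=\sum_{v_1,\ldots,v_{L-1}<n}\ \prod_{i=1}^L\left(x^{(i)}_{v_{i-1},v_i}-x^{(i)}_{v_{i-1},n}\right).
\end{equation}
All row and column sums of $Z$ are 1, so $Z$ is an affine function of these $d^2$ differences. It remains to compute the $d^{L+1}$ products.

For one product put $\alpha=\sum_i x^{(i)}_{v_{i-1},v_i}$ and $\gamma=\sum_i x^{(i)}_{v_{i-1},n}$. Then $\alpha+\gamma\leq L$. The product equals $(-1)^\gamma$ if $\alpha+\gamma=L$, and is zero otherwise. The function $\ell=(L+1)(\alpha+\gamma-L)+\gamma$ equals $\gamma$ in the first case and is negative in the second. Hence the product is
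$$h(\ell)+2\sum_{\tau=1}^L(-1)^\tau h(\ell-\tau).$$

\begin{theorem}\label{UpperSmall}
There is a shallow solution of width $(L+1)d^{L+1}$ whose input weights are integers between $0$ and $L+2$.
\end{theorem}

\section{Lower bounds for shallow neural networks}\label{Sec:Lower}

\subsection{Disjunctive outputs}

Consider a disjunctive solution and a neuron $h(\ell)$ connected to $z_{s,t}$. We claim that the path from $s$ is the same in all mazes on which this neuron fires.

Suppose that it fires on mazes $M$ and $M'$ whose paths from $s$ have $v_i\neq v_i'$ for some $i$. Both paths end at $t$. Exchange the stages $i+1,\ldots,L$ of the two mazes, and call the results $M_1$ and $M_2$. Then
$$\ell(M_1)+\ell(M_2)=\ell(M)+\ell(M')\geq0,$$
so the neuron fires on $M_1$ or on $M_2$. But the tail of $M$ sends only $v_i$ to $t$, and the tail of $M'$ sends only $v_i'$ to $t$. Thus $z_{s,t}=0$ on both new mazes, a contradiction.

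Now let a neuron that fires on some maze be connected to $k\geq1$ outputs. These lie in different rows of $Z$. By the claim, the neuron fires only if the maze contains $k$ fixed disjoint paths, which has probability $[n(n-1)\cdots(n-k+1)]^{-L}$. The average number of outputs that it switches on is therefore at most
$$\frac{k}{[n(n-1)\cdots(n-k+1)]^{L}} .$$
For $n\geq3$ this is at most $n^{-L}$: there is equality for $k=1$, and for $k\geq2$ we use $k\leq n\leq(n-1)^L$. For $n=2$ it is at most $2\cdot2^{-L}$. On every maze $n$ outputs must be switched on. This gives the lower bounds in the next theorem. They are attained by Theorem~\ref{Upper} and, for $n=2$, by the network of \cite{KSZ}.

\begin{theorem}\label{Disjunctive}
The least width of a disjunctive solution is $n^{L+1}$ for $n\geq3$ and $2^L$ for $n=2$.
\end{theorem}

\subsection{Singular values of the maze and of a neuron}

Split a maze into its odd stages $\xi=(X_1,X_3,\ldots)$ and its even stages $\eta=(X_2,X_4,\ldots)$. A function $g$ on mazes becomes a matrix $g(\xi,\eta)$. Let $\sigma_1(g)\geq\sigma_2(g)\geq\ldots$ be its singular values divided by the square root of the number of entries, so that $\sum_i\sigma_i(g)^2=\E g^2$. Von Neumann's trace inequality \cite{HornJohnson} reads
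\begin{equation}\label{Neumann}
|\E fg|\leq\sum_i\sigma_i(f)\,\sigma_i(g).
\end{equation}

Choose an $n\times d$ matrix $B$ with orthonormal columns and $BB^T=Q$. The map $\rho(X)=B^TXB$ is the standard representation of the symmetric group. It is real orthogonal, nontrivial and irreducible over $\mathbb{C}$. For a uniformly random permutation matrix $X$, the Schur orthogonality relations \cite{Serre} give
\begin{equation}\label{Schur}
\E\rho(X)_{a,b}=0,\qquad \E\,\rho(X)_{a,b}\,\rho(X)_{a',b'}=\delta_{a,a'}\delta_{b,b'}/d .
\end{equation}
For a real $n\times n$ matrix $C$ put $D=B^TCB$. Since $Z-J/n=B\rho(X_1)\cdots\rho(X_L)B^T$,
$$f_C:=\langle C,Z-J/n\rangle=\sum_{a_0,\ldots,a_L=1}^{d}D_{a_0,a_L}\prod_{i=1}^L\rho(X_i)_{a_{i-1},a_i}.$$
Each index of $a=(a_1,\ldots,a_{L-1})$ occurs in exactly one odd factor and one even factor.

If $L$ is odd, then $f_C=\sum_a\varphi_a(\xi)\psi_a(\eta)$, where
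$$\varphi_a=\sum_{a_0,a_L}D_{a_0,a_L}\prod_{i\text{ odd}}\rho(X_i)_{a_{i-1},a_i},\qquad
\psi_a=\prod_{i\text{ even}}\rho(X_i)_{a_{i-1},a_i}.$$
By (\ref{Schur}) and the independence of the stages, each of the two systems is orthogonal, with $\E\varphi_a^2=\|D\|^2d^{-(L+1)/2}$ and $\E\psi_a^2=d^{-(L-1)/2}$. So $f_C$ has the singular value $\|D\|d^{-L/2}$ with multiplicity $d^{L-1}$, and the others are zero.

If $L$ is even, take a singular value decomposition $D=\sum_{b=1}^d\mu_bp_bq_b^T$. Then $f_C=\sum_{b,a}\mu_b\varphi_{b,a}(\xi)\psi_{b,a}(\eta)$, where
$$\varphi_{b,a}=\sum_{a_0}p_b(a_0)\prod_{i\text{ odd}}\rho(X_i)_{a_{i-1},a_i},\qquad
\psi_{b,a}=\sum_{a_L}q_b(a_L)\prod_{i\text{ even}}\rho(X_i)_{a_{i-1},a_i}.$$
Each system is orthogonal, and all these functions have mean square $d^{-L/2}$. So each $\mu_b$ contributes the singular value $\mu_bd^{-L/2}$ with multiplicity $d^{L-1}$.

We have $\mu_b\leq\|D\|\leq\|C\|$. For $C=e_se_t^T$, the matrix $D$ has rank one and norm $d/n$. This proves the following.

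\begin{lemma}\label{MazeSpectrum}
The matrix $f_C$ has rank at most $d^L$, and $\sigma_1(f_C)\leq\|C\|d^{-L/2}$. The matrix $z_{s,t}-1/n$ has exactly $d^{L-1}$ nonzero singular values, all equal to
$$\sigma=d^{1-L/2}/n,$$
and the corresponding singular vectors have zero mean.
\end{lemma}

Next consider a neuron $y=h(\ell)$ with arbitrary real weights. Write $\ell=\ell'(\xi)+\ell''(\eta)$. The rows of $y$ are the indicators of nested sets. Given an integer $q\geq1$, cut $[0,1]$ into $q$ equal intervals and group the rows by the interval that contains their fraction of ones. Replace each row by the smallest row of its group.

The new matrix has rank at most $q$ and differs from $y$ in at most a fraction $1/q$ of the entries. By the Eckart--Young theorem on best low-rank approximation, $\sum_{i>q}\sigma_i(y)^2\leq1/q$. For $i\geq2$ take $q=\lfloor i/2\rfloor$. Then
$$\sigma_i(y)^2\leq\frac1{q(i-q)}\leq\frac4{i^2-1}.$$
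Since $\sigma_1(y)\leq1$, for every $R\geq1$ we get
$$\sum_{i\leq R}\sigma_i(y)\leq1+\int_1^R\frac{2\,\mathrm{d}x}{\sqrt{x^2-1}}\leq1+2\ln(2R).$$
Take $R=d^L$, and apply (\ref{Neumann}) and Lemma~\ref{MazeSpectrum}.

\begin{lemma}\label{Neuron}
For every threshold neuron $y$ and every $C$,
$$\sum_{i\leq d^L}\sigma_i(y)\leq\Lambda,\qquad |\E\,yf_C|\leq\Lambda\|C\|d^{-L/2},\qquad |\E\,y(z_{s,t}-1/n)|\leq\Lambda\sigma .$$
\end{lemma}

\subsection{Linear outputs}

We have $\|Z-J/n\|^2=d$ on every maze, so the constant answer $J/n$ has mean square error $d$. Suppose that a network satisfies $\E\|F-Z\|^2\leq\varepsilon^2d$. By the Cauchy--Schwarz inequality,
$$\E\langle F,Z-J/n\rangle=d+\E\langle F-Z,Z-J/n\rangle\geq(1-\varepsilon)d .$$
Since $\E Z=J/n$, the bias $C_0$ contributes nothing, and the left side equals $\sum_{j\geq1}\E\,y_jf_{C_j}$. By Lemma~\ref{Neuron}, this is at most $\Lambda Wd^{-L/2}$.

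\begin{theorem}\label{LowerWeight}
Let $0\leq\varepsilon<1$. Every shallow network with $\E\|F-Z\|^2\leq\varepsilon^2d$ has
$$W\geq(1-\varepsilon)\,d^{L/2+1}/\Lambda .$$
\end{theorem}

In particular, a solution with all $\|C_j\|\leq1$ has width at least $d^{L/2+1}/\Lambda$. The network of Theorem~\ref{Upper} belongs to this class. For even $L\leq2n-4$ we have $(n/d)^{L/2+1}\leq e$, so its width is optimal in the class within the factor $2e\Lambda=O(L\log n)$.

Theorem~\ref{LowerWeight} remains true if $h$ is replaced by any nondecreasing activation with values in $[0,1]$, such as the logistic function. Indeed, on a finite set such an activation is a constant plus a combination of steps with nonnegative coefficients of sum at most 1.

We now allow large output weights. Take an exact solution, fix $s,t$, and put $c_j=(C_j)_{s,t}$ and $R=d^{L-1}$. By Lemma~\ref{MazeSpectrum},
$$z_{s,t}-1/n=\sigma\sum_{a=1}^R\varphi_a(\xi)\psi_a(\eta),$$
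where the two systems are now orthonormal and have zero means. Let $G_j$ be the $R\times R$ matrix with entries $\E\,y_j\varphi_a\psi_b$. The identity $z_{s,t}=c_0+\sum_jc_jy_j$ gives
\begin{equation}\label{Compression}
\sigma I=\sum_{j=1}^m c_jG_j .
\end{equation}
The matrix $G_j$ is a compression of $y_j$, so the sum of its ordinary singular values is at most $\Lambda$. Its rank is at most $K_j$, because a row of $y_j$ is determined by $\ell_j'(\xi)$, which takes at most $K_j$ values.

Let $S=\{j:K_j\leq\Lambda|c_j|/\sigma\}$, and let $P$ be the orthogonal projection onto $\bigcap_{j\in S}\ker G_j$. Multiply (\ref{Compression}) by $P$ on the right and take traces:
$$\sigma\Bigl(R-\sum_{j\in S}K_j\Bigr)\leq\sigma\tr P=\sum_{j\notin S}c_j\tr(G_jP)\leq\Lambda\sum_{j\notin S}|c_j| .$$
Division by $\sigma$ proves the following.

\begin{theorem}\label{Tradeoff}
For every shallow solution and every pair $s,t$,
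$$\sum_{j=1}^m\min\left\{K_j,\ \Lambda n\,d^{L/2-1}\,|(C_j)_{s,t}|\right\}\geq d^{L-1}.$$
In particular, the sum of $K_j$ over the neurons connected to any one output is at least $d^{L-1}$, whatever the output weights are.
\end{theorem}

For the networks of Theorem~\ref{Upper} this sum is at most $2(L+2)n^{L-1}$, for every $k$. Hence for $L\leq n$ their whole trade-off between width and input precision is optimal within a factor $O(L)$ per output.

Theorem~\ref{Main} is now proved. Part (a) is Theorem~\ref{Upper}, part (b) combines Theorems~\ref{UpperWeight} and~\ref{LowerWeight}, and part (c) is Theorem~\ref{Disjunctive}. Part (d) follows from Theorems~\ref{UpperSmall} and~\ref{Tradeoff} and inequality (\ref{Values}).

\subsection{Threshold outputs}

Rosenblatt's $R$-element is a threshold neuron rather than an adder. Suppose that $z_{s,t}=h(c_0+T)$, where $T=\sum_{j\geq1}c_jy_j$. If $c_1,\ldots,c_m$ are integers, every value of $T$ on $\{z_{s,t}=1\}$ exceeds every value on $\{z_{s,t}=0\}$ by at least 1. By Lemma~\ref{Neuron},
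$$\Lambda\sigma\sum_{j\geq1}|c_j|\geq\E\,T(z_{s,t}-1/n)=\frac d{n^2}\bigl(\E[T\mid z_{s,t}=1]-\E[T\mid z_{s,t}=0]\bigr)\geq\frac d{n^2}.$$

For real $c_j$ we use the following form of Forster's theorem \cite{Forster}. If a real $p\times q$ matrix $M$ has no zero entries, then every matrix with the same signs has rank at least $\sqrt{pq}\,\min|M_{a,b}|/\|M\|_{\rm op}$, where $\|M\|_{\rm op}$ is the operator norm. For $M=z_{s,t}-1/n$ this bound is $1/(n\sigma)=d^{L/2-1}$. After a small increase of $c_0$, the matrix $c_0+T$ has the signs of $M$. Its rank is at most $1+\sum_jK_j$.

\begin{theorem}\label{Perceptron}
An elementary perceptron that computes one entry $z_{s,t}$ satisfies $1+\sum_jK_j\geq d^{L/2-1}$. If its output weights are integers, then also
$$\sum_{j\geq1}|c_j|\geq\frac{d^{L/2}}{n\Lambda}.$$
\end{theorem}

For comparison, (\ref{Answer}) gives such a perceptron with $\sum_{j\geq1}|c_j|=2n^{\lceil L/2\rceil-1}$. The exponent $L/2$ is therefore sharp here too.

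\subsection{Unrestricted weights: a conditional bound}

For a complex matrix $M$, let $\cost(M)$ be the least value of $\sum_i\sqrt{|\operatorname{supp}U_i|\,|\operatorname{supp}V_i|}$ over all decompositions $M=\sum_iU_iV_i^T$ into matrices of rank one. This quantity is subadditive. It does not increase when rows or columns are rescaled or deleted. Put $\beta=(\sqrt2-1)/2$, and consider the statement
\begin{quote}
(A) The complex character table of an abelian group of order $N$ has cost at least $N^{1+\beta}$.
\end{quote}
It is contained in \cite[Theorem A]{Tomar}, where it is derived assuming the planar case of \cite[Theorem 1.2]{OpenAI}. We have not verified that theorem and treat (A) as an assumption. The route from (A) to threshold networks follows \cite{Williams,AlmanLi,Tomar}. Our task is to find a large character table in the maze.

Let $p\leq n$ be a prime. Identify $p$ of the nodes with $\mathbb{F}_p$, and let all stages fix the other nodes. Choose $b_1,\ldots,b_{L-1}\in\mathbb{F}_p$ and nonzero $\lambda_1,\ldots,\lambda_{L-1}\in\mathbb{F}_p$. Put $b_L=0$, $\lambda_0=\lambda_L=\lambda_{L+1}=1$, and
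$$\pi_i(u)=(\lambda_{i-1}u+b_i)/\lambda_{i+1}.$$
Along the path from $0$ we have $\lambda_i\lambda_{i+1}v_i=\lambda_{i-1}\lambda_iv_{i-1}+b_i\lambda_i$. Hence $v_L=x\cdot x'$, where $x=(b_1,\lambda_2,b_3,\ldots)$ determines the odd stages and $x'=(\lambda_1,b_2,\lambda_3,\ldots)$ determines the even ones.

Put $N=p^{L-1}$ and $\kappa=1+\log_2N\leq L\log_2p$. The vectors $x,x'$ range independently over sets $\Omega_1,\Omega_2\subset\mathbb{F}_p^{L-1}$ whose densities satisfy $\delta_1\delta_2=(1-1/p)^{L-1}$. Let $\zeta$ be a primitive $p$-th root of unity, let $M=(\zeta^{x\cdot x'})$ be the character table of $\mathbb{F}_p^{L-1}$, and let $M_0$ be its submatrix on $\Omega_1\times\Omega_2$. Then $M_0=\sum_{t\in\mathbb{F}_p}\zeta^tz_{0,t}$. For any solution, this is a linear combination of a constant and the $m$ hidden neurons.

On $\Omega_1\times\Omega_2$, a neuron is the indicator of $A(x)>A'(x')$ for some integers $A,A'\in\{0,\ldots,N\}$. Indeed, let $A(x)$ be the position of $\ell'(x)$ among the distinct values of $\ell'$, and let $A'(x')$ count the values below $-\ell''(x')$. Classify the ones of this matrix by the leading binary digit in which $A$ and $A'$ differ. There are at most $\kappa$ classes, and each is a union of rectangles with disjoint row sets and disjoint column sets. By the Cauchy--Schwarz inequality, each class costs at most $N\sqrt{\delta_1\delta_2}$. Thus
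$$\cost(M_0)\leq(m+1)\kappa N\sqrt{\delta_1\delta_2}.$$

A family of $\lfloor(\ln N)/\delta_i\rfloor+1\leq\kappa/\delta_i$ random translates of $\Omega_i$ leaves on average less than one point uncovered. So some such family covers the whole space. Translating $\Omega_1$ and $\Omega_2$ only rescales the rows and columns of $M_0$. Hence $M$ can be cut into at most $\kappa^2/(\delta_1\delta_2)$ blocks, each of cost at most $\cost(M_0)$. Comparison with (A) gives the result.

\begin{theorem}\label{Conditional}
Assume {\rm(A)}. For every prime $p\leq n$, every solution (\ref{Net}) with arbitrary real weights has
$$m+1\geq\frac{\bigl(p^{\beta}\sqrt{1-1/p}\,\bigr)^{L-1}}{(L\log_2p)^3}.$$
\end{theorem}

The base exceeds 1 already for $p=3$. A prime $p>n/2$ gives $m\geq n^{(\beta-o(1))L}$ as $n,L\to\infty$, where $\beta=0.207\ldots$

\section{Deep neural network solution}\label{Sec:Deep}

The comparison used in (\ref{Skeleton}) also saves connections in a deep network. To multiply two permutation matrices $X$ and $X'$, compute
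$$\alpha_s=\sum_uu\,x_{s,u},\qquad \gamma_t=\sum_uu\,x'_{u,t},\qquad (XX')_{s,t}=h(\alpha_s-\gamma_t)-h(\alpha_s-\gamma_t-1).$$
This block has three layers: $2n$ adders, $2n^2$ threshold neurons, and $n^2$ adders. It has $2n^2+4n^2+2n^2=8n^2$ connections. A balanced binary tree of $L-1$ such blocks computes $Z$.

For the lower bound, take any network that computes $Z$. View the entries of $X_i$ with no outgoing connection as the edges of a bipartite graph on the $n$ rows and $n$ columns. Suppose that this graph contains a cycle. Complete the two alternating matchings of the cycle in the same way on the remaining rows and columns. We obtain two values of $X_i$ that the network cannot distinguish, although they give different products when the other stages are fixed. So the graph is a forest, and at least $n^2-(2n-1)=d^2$ entries of each $X_i$ have an outgoing connection.

\begin{theorem}\label{Deep}
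The travel maze problem is solved by a network of threshold neurons and adders with $3\lceil\log_2L\rceil$ layers, $(L-1)(3n^2+2n)$ neurons besides the inputs, and
$$8(L-1)n^2$$
connections. Every solution, of any depth and with any neurons, has at least $L(n-1)^2$ connections.
\end{theorem}

\section{Neural networks for the $r$-bounded problem}\label{Sec:Bounded}

Let $1\leq r\leq n-1$, and admit only the mazes with $|\pi_i(u)-u|\leq r$ for all $i$ and $u$. The shallow solution given for this case in \cite{KSZ} still has $(n!)^L$ hidden neurons.

Take $k=\lfloor L/2\rfloor$ in (\ref{Answer}). Consecutive nodes in the skeleton of a path now differ by at most $2r$. There are at most $n(4r+1)^{\lceil L/2\rceil}$ skeletons with this property, and the others can be dropped. Conversely, every maze that permutes the first $r+1$ nodes and fixes the rest is $r$-bounded. Restricting the inputs and outputs to these nodes does not increase $W$, so Theorem~\ref{LowerWeight} applies with $d=r$.

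\begin{theorem}
The $r$-bounded problem has a shallow solution whose width and output weight are at most
$$2n(4r+1)^{\lceil L/2\rceil}.$$
Every shallow solution of this problem has $W\geq r^{L/2+1}/(3+2L\ln r)$.
\end{theorem}

\section{Conclusion and outlook}

\begin{itemize}
\item The width $(n!)^L$ can be replaced by $2n^{\lceil L/2\rceil+1}$. The exponent $L/2$ is optimal unless the output weights are exponentially large.
\item For each $n\geq3$, the exact growth rate per stage is $n$ for the width of disjunctive solutions, $n-1$ for the width with small input weights, and $\sqrt{n-1}$ for the output weight.
\item The best deep networks have $\Theta(Ln^2)$ connections. Their exponential advantage holds over every shallow network of these classes, and not only over one construction.
\end{itemize}

The methods behind the lower bounds have a long history. The exchange of stages is a form of the convexity argument used for parity by Jeroslow \cite{Jeroslow}. Estimating output weights by the correlation of one hidden neuron with the target goes back to \cite{Hajnal,GHR}; K\r{u}rkov\'a \cite{Kurkova} applied this approach to perceptron networks and Hadamard matrices. Rank arguments for small input weights appear in \cite{KrauseWaack,Forster}, and Lokam \cite{Lokam} combined rank with bounds on coefficients. Splitting a group product into odd and even factors is the setting of Gowers and Viola \cite{GowersViola}. To our knowledge, the new parts are the constructions of Sec.~\ref{Sec:Shallow} beyond the listing of paths, and the lower bounds for the maze that match them.

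Marchetti et al.\ \cite{Marchetti} recently studied how two-layer networks learn products in finite groups. They found that these networks need width exponential in the length of the product, while deeper ones do not. Our bounds concern representation by threshold neurons and do not depend on a learning procedure.

Two questions remain open. For fixed $n$ and bounded output weights, we locate the growth rate of the \emph{width} only between $\sqrt{n-1}$ and $\sqrt n$. More importantly, we have no unconditional exponential bound on the width when the weights of both layers are unrestricted. For linear outputs and under (A), the least width lies between $n^{(0.207-o(1))L}$ and $n^{(1/2+o(1))L}$. Theorem~\ref{Tradeoff} shows where an improvement of the upper exponent would have to come from: neurons whose input sums take exponentially many values and whose output weights are also exponentially large.

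\begin{thebibliography}{99}

\bibitem{Rosenblatt} F. Rosenblatt, Principles of Neurodynamics, Spartan Books, 1962.

\bibitem{Minsky} M. Minsky, S. Papert, Perceptrons, expanded edition, MIT Press, 1988.

\bibitem{KSZ} A. N. Kirdin, S. V. Sidorov, N. Y. Zolotykh, Rosenblatt's first theorem and frugality of deep learning, arXiv:2208.13778 (2022).

\bibitem{HeRossman} W. He, B. Rossman, Symmetric formulas for products of permutations, arXiv:2211.15520 (2022).

\bibitem{Hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, G. Tur\'an, Threshold circuits of bounded depth, J. Comput. System Sci. 46 (1993) 129--154.

\bibitem{GHR} M. Goldmann, J. H\aa stad, A. Razborov, Majority gates vs.\ general weighted threshold gates, Comput. Complexity 2 (1992) 277--300.

\bibitem{Nisan} N. Nisan, The communication complexity of threshold gates, in: Combinatorics, Paul Erd\H{o}s is Eighty, Vol.~1, 1993, pp.~301--315.

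\bibitem{Forster} J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, H. U. Simon, Relations between communication complexity, linear arrangements, and computational complexity, in: FSTTCS 2001, LNCS 2245, pp.~171--182.

\bibitem{Tomar} T. S. Tomar, Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth, arXiv:2612.00720 (2026).

\bibitem{OpenAI} OpenAI, Euclidean geometry in the asymptotic spectrum of tensors, preprint (2026), as cited in \cite{Tomar}.

\bibitem{HansenPodolskii} K. A. Hansen, V. V. Podolskii, Exact threshold circuits, in: IEEE Conference on Computational Complexity, 2010, pp.~270--279.

\bibitem{HornJohnson} R. A. Horn, C. R. Johnson, Matrix Analysis, 2nd edition, Cambridge University Press, 2013.

\bibitem{Serre} J.-P. Serre, Linear Representations of Finite Groups, Springer, 1977.

\bibitem{Williams} R. Williams, The orthogonal vectors conjecture and non-uniform circuit lower bounds, in: FOCS 2024.

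\bibitem{AlmanLi} J. Alman, B. Li, Kronecker powers, orthogonal vectors, and asymptotic spectra, in: FOCS 2025.

\bibitem{Jeroslow} R. G. Jeroslow, On defining sets of vertices of the hypercube by linear inequalities, Discrete Math. 11 (1975) 119--124.

\bibitem{Kurkova} V. K\r{u}rkov\'a, Constructive lower bounds on model complexity of shallow perceptron networks, Neural Comput. Appl. 29 (2018) 305--315.

\bibitem{KrauseWaack} M. Krause, S. Waack, Variation ranks of communication matrices and lower bounds for depth-two circuits having nearly symmetric gates with unbounded fan-in, Math. Systems Theory 28 (1995) 553--564.

\bibitem{Lokam} S. V. Lokam, Spectral methods for matrix rigidity with applications to size--depth trade-offs and communication complexity, J. Comput. System Sci. 63 (2001) 449--473.

\bibitem{GowersViola} W. T. Gowers, E. Viola, Interleaved group products, SIAM J. Comput. 48 (2019) 554--580.

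\bibitem{Marchetti} G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, N. Miolane, Sequential group composition: a window into the mechanics of deep learning, arXiv:2602.03655 (2026).

\end{thebibliography}

\end{document}
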